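\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\alg}{\textsc{shapeapprox}}

\title{\textbf{Trading samples for accuracy: the entropy of log-concave distributions and the volume of convex bodies}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
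\noindent We determine, up to polylogarithmic factors in the exponent, how many independent samples it takes to estimate the entropy of a log-concave distribution on $\R^d$ within $\pm\epsilon d$, or to learn it within Kullback--Leibler divergence $\epsilon d$. For large $d$, all $1/d\le\epsilon\le1$ and success probability $2/3$, $\exp(O(\epsilon^{-1}\ln^4d))$ samples suffice and $d^{-1}\exp(\Omega(\epsilon^{-1}))$ are necessary. For approximating the volume of a convex body within a factor $e^{\epsilon d}$ from uniform samples, the same bounds hold with $\min(\epsilon^{-1},\sqrt d)$ in place of $\epsilon^{-1}$. The bounds concern samples, not running time.
\end{abstract}
\vspace*{15pt}

A set of $n$ elements can be counted from about $\sqrt n$ uniform samples by waiting for repeats (see~\cite{BPP}). In a continuous set repeats never come, and one must rely on structure. The basic case, raised by Lov\'asz (see~\cite{Eldan}), is to estimate the volume of a convex body $K\subset\R^d$ from uniform samples alone. Since $\ln\vol K$ is the entropy of a sample, this is part of the problem of estimating the entropy of a log-concave distribution.

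Polynomially many samples give the covariance matrix. By the slicing theorem~\cite{KL} they therefore give the entropy within $O(d)$ (see~\cite{BM}), and the volume radius $(\vol K)^{1/d}$ within a constant factor. Eldan~\cite{Eldan} proved that, for a small $c>0$, $\exp(d^c)$ samples do not give the volume within a factor $\exp(d^c)$, and asked about the volume radius. Goyal and Rademacher~\cite{GR} proved that learning $K$ takes $2^{\Omega(\sqrt d)}$ samples. The statistical literature (see e.g.~\cite{BR,KS,KDR}) keeps $d$ fixed, and its rate $N^{-2/(d+1)}$ for density estimation says little until the number $N$ of samples is exponential in $d$.

This paper treats the range in between. We show that, for $\exp(C\ln^4d)\le N\le\exp(cd)$, the best error attainable with $N$ samples, both for the entropy and in Kullback--Leibler divergence, lies between
\[
\frac{c\,d}{\ln N}\qquad\text{and}\qquad\frac{C\,d\ln^4d}{\ln N}.
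\]
The upper bound comes from a structure theorem. Eldan and Lehec~\cite{EL} and Bizeul and Klartag~\cite{BK} showed that, as seen by norms, all isotropic log-concave distributions are alike up to a polylogarithmic dilation. Building on~\cite{BK}, we show that $\exp(O(\epsilon^{-1}\ln^4d))$ bits describe any of them, as seen by Lipschitz convex functions, up to a dilation by $1+\epsilon$ and a negligible additive error. The main new steps are a monotonicity property of optimal transport maps under exponential tilts (Lemma~\ref{lem:tilt}), and a way to smooth such maps at a loss that is only linear in the smoothing time (Lemma~\ref{lem:smooth}).

Throughout, $d$ exceeds an absolute constant, and $c,C$ denote positive absolute constants. We write $Z$ for a standard Gaussian vector in $\R^d$ independent of everything else, and $\gamma$ for its law. A log-concave vector $X$ has a log-concave density $f$ and entropy $h(X)=-\E\ln f(X)$. It is \emph{isotropic} if it has mean $0$ and covariance $I$. For matrices, $\|\cdot\|$ is the operator norm and $\le$ is the positive semidefinite order.

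\section{Estimating entropy and volume via random sampling}
Write $X\preceq_aY$ if $\E g(X)\le\E g(Y)+a$ for every convex $1$-Lipschitz function $g$. Errors add along chains of such relations, and scale when both sides are dilated. If some coupling has $\E|X-Y|\le a$, then $X\preceq_aY$. Let $\eta=d^{-6}$. The structure theorem, proved in Section~\ref{sec:net}, is the following.

\begin{theorem}\label{thm:net}
For every $0<\epsilon\le1$, the isotropic log-concave distributions on $\R^d$ can be partitioned into $M$ classes, with $\ln M\le\exp(C\epsilon^{-1}\ln^4d)$, so that $X\preceq_\eta(1+\epsilon)X'$ whenever $X$ and $X'$ are in the same class.
\end{theorem}

The algorithm below samples an unknown log-concave vector $X$ and selects a class by pairwise tests, in the manner of Yatracos~\cite{Yat}. Let $\alpha=e^{\epsilon/15}$, and take the partition of Theorem~\ref{thm:net} with $\alpha$ in place of $1+\epsilon$. Fix representatives $Y_1,\dots,Y_M$ of its classes. For each pair $i,j$ let $g_{ij}$ maximize $\E g(Y_i/\alpha)-\E g(\alpha Y_j)$ among convex $1$-Lipschitz functions with $g(0)=0$; a maximizer exists by Arzel\`a--Ascoli. These objects depend only on $d$ and $\epsilon$.

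\renewcommand{\thealgorithm}{}
\begin{algorithm}[h!]
\caption{\alg$(X,\epsilon)$}
\begin{algorithmic}[1]
\State $\hat m,\hat\Sigma\gets$ empirical mean and covariance of $d^{20}$ samples
\State $\phi\gets$ the map $x\mapsto\hat\Sigma^{-1/2}(x-\hat m)$ \Comment{makes $X$ nearly isotropic}
\State draw $\lceil Cd\eta^{-2}\ln(2M)\rceil$ new samples \Comment{shared by all tests}
\ForAll{$i,j$}
\State $e_{ij}\gets$ median-of-means estimate of $\E g_{ij}(\phi(X))$
\EndFor
\State $Y\gets$ a representative with $\E g_{ij}(Y/\alpha)-3\eta\le e_{ij}\le\E g_{ij}(\alpha Y)+3\eta$ for all $i,j$ (if none, $Y_1$)
\State \textbf{return} the law of $\hat X=\phi^{-1}(Y)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $1/d\le\epsilon\le1$ and let $X$ have a log-concave density $f$ on $\R^d$. Then \alg$(X,\epsilon)$ draws at most $\exp(C\epsilon^{-1}\ln^4d)$ samples, and with probability at least $0.9$:
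\begin{itemize}\itemsep0pt
\item[(a)] $|h(\hat X)-h(X)|\le\epsilon d$;
\item[(b)] $\KL(f\,\|\,q)\le\epsilon d$, for a log-concave density $q$ determined by $\phi$ and $Y$;
\item[(c)] $(1-\epsilon)\E\|X\|\le\E\|\hat X\|\le(1+\epsilon)\E\|X\|$ for all norms on $\R^d$ simultaneously.
\end{itemize}
\end{theorem}
\begin{proof}
We use the following standard facts.
\begin{theorem}[\cite{LV}, Section 5]\label{thm:lv}
Let $X$ be isotropic with log-concave density $f$. Then $f(x)\ge e^{-Cd}\sup f$ for $|x|\le1/9$; $\Pr[|X|>u\sqrt d]\le e^{1-u}$ for $u>1$; and $X\cdot v$ has density at most $1$ for every unit vector $v$.
\end{theorem}
\noindent
We first compare $\tilde X=\phi(X)$ with $Y$. In isotropic coordinates $\E|X|^4=O(d^2)$, so by Chebyshev's inequality, with probability $0.95$, the errors in $\hat m$ and $\hat\Sigma$ are $O(d^{-9})$. Then $\tilde X$ is \emph{nearly isotropic}, meaning that $\tilde X=\Gamma X^*+b$ with $X^*$ isotropic log-concave and $\|\Gamma-I\|,|b|\le d^{-8}$. In particular $\E|\tilde X-X^*|\le\eta$. Each $g_{ij}(\tilde X)$ has variance at most $2d$, so with probability $0.95$ every $e_{ij}$ is within $\eta$ of its target. Assume both events.

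If $Y_i$ represents the class of $X^*$, then $Y_i/\alpha\preceq_{2\eta}\tilde X\preceq_{2\eta}\alpha Y_i$. Hence $Y_i$ passes the test of line 6. Let $Y=Y_j$ be the representative selected. Since both pass the test, $\E g_{ij}(Y_i/\alpha)-\E g_{ij}(\alpha Y_j)\le6\eta$, which means $Y_i/\alpha\preceq_{6\eta}\alpha Y_j$. Likewise $Y_j/\alpha\preceq_{6\eta}\alpha Y_i$. Chaining these relations, with $\lambda=\alpha^3=e^{\epsilon/5}$, gives
\begin{equation}\label{eq:sandwich}
Y/\lambda\preceq_{14\eta}\tilde X\preceq_{14\eta}\lambda Y.
\end{equation}
To pass to entropies we need a Lipschitz substitute for the log-density.

\begin{lemma}\label{lem:env}
If $e^{-V}$ is a nearly isotropic log-concave density, there is a convex $10d^3$-Lipschitz function $\bar V\le V$ with $\int e^{-\bar V}\le1+O(1/d)$.
\end{lemma}
\begin{proof}
Let $\bar V(x)=\inf_y\{V(y)+10d^3|x-y|\}$; only the integral needs an argument. By Theorem~\ref{thm:lv}, $V\le\inf V+Cd$ on the ball of radius $1/10$ about the origin. Given $x,y$, let $j\ge1$ be the integer with $j-1\le10d^2|x-y|<j$, and let $u=j/d^2$. The point $x/(1+u)$ is a convex combination of $y$ and $(x-y)/u$. The latter has weight $u/(1+u)$ and lies in that ball, so $V(x/(1+u))\le V(y)+Cj/d$. Consequently
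\[
e^{-\bar V(x)}\le\sum_{j\ge1}e^{-d(j-1)+Cj/d}\,e^{-V(x/(1+j/d^2))}.
\]
Integrating gives at most $\sum_{j\ge1}e^{-d(j-1)+(C+1)j/d}=1+O(1/d)$.
\end{proof}
\noindent
Apply Lemma~\ref{lem:env} to $Y$, and let $\tilde q$ be the density proportional to $e^{-\bar V(x/\lambda)}$. By~\eqref{eq:sandwich}, $\E\bar V(\tilde X/\lambda)\le\E\bar V(Y)+140d^3\eta\le h(Y)+O(1/d)$. Divergences are nonnegative, so
\[
h(\tilde X)\le-\E\ln\tilde q(\tilde X)\le h(Y)+\epsilon d/5+O(1/d).
\]
Exchanging the roles of $\tilde X$ and $Y$ gives $h(Y)\le h(\tilde X)+\epsilon d/5+O(1/d)$. Thus $|h(Y)-h(\tilde X)|$ and the divergence $-\E\ln\tilde q(\tilde X)-h(\tilde X)$ are both at most $2\epsilon d/5+O(1/d)\le\epsilon d$. Both quantities are affine invariants, so (a) and (b) follow, with $q$ the image of $\tilde q$ under $\phi^{-1}$.

Finally, in the new coordinates a norm becomes $g(x)=\|x-x_0\|'$ for some norm $\|\cdot\|'$ and point $x_0$. If $L$ is its Lipschitz constant, then $g(x)\ge L|(x-x_0)\cdot v|$ for some unit vector $v$, so $\E g(Y)\ge L/4$ by Theorem~\ref{thm:lv}. As $Y$ is centred, $\|x_0\|'\le\E g(Y)$, and so $\E\|Y\|'\le2\E g(Y)$. By~\eqref{eq:sandwich},
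\[
|\E g(\tilde X)-\E g(Y)|\le\big(2(\lambda-1)+56\eta\big)\E g(Y)\le\tfrac\epsilon2\,\E g(Y),
\]
which implies (c).
\end{proof}

For a convex body, (a) gives the volume within a factor $e^{\epsilon d}$. Moreover, \eqref{eq:sandwich} provides a set of known volume lying almost entirely inside the body. This set can play the role that the previously seen elements play in~\cite{BPP}.

\begin{corollary}\label{cor:vol}
Let $K\subset\R^d$ be a convex body and $1/d\le\epsilon\le1$. With probability at least $2/3$, $\vol K$ can be estimated within a factor $e^{\epsilon d}$ from $\exp\big(C\min(\epsilon^{-1}\ln^4d,\ \sqrt d\ln^2d)\big)$ uniform samples.
\end{corollary}
\begin{proof}
Only the second bound remains. Run \alg\ with accuracy $\epsilon_0=\ln^2d/\sqrt d$. Keep only the classes containing a uniform distribution on a convex body, and use such distributions as representatives. The proof of Theorem~\ref{thm:upper} is unaffected. Now $Y$ is uniform on a body $\hat K$, and $\tilde K=\phi(K)$ contains the ball of radius $1/10$ about the origin.

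By~\eqref{eq:sandwich}, the expected distance from $Y/\lambda$ to $\tilde K$ is at most $14\eta$. By Markov's inequality, $Y/\lambda\in(1+1/d)\tilde K$ with probability at least $1-140d^{-5}$. So at least this fraction of $S=\hat K/(\lambda(1+1/d))$ lies in $\tilde K$. Together with (a), this shows that a sample from $\tilde K$ falls in $S$ with probability $p\ge e^{-2\epsilon_0d}$.

Draw samples until $k=d^3$ of them fall in $S$, giving up after $2ke^{2\epsilon_0d}$. The number $n$ of samples required has mean $k/p$ and variance at most $k/p^2$. With probability $1-O(1/d)$, then, $n=(1\pm\frac1{2d})k/p$. In that case $n\vol(S)/k$ is within a factor $e^{1/d}$ of $\vol\tilde K$, and we multiply it by $\det\hat\Sigma^{1/2}$.
\end{proof}

\section{Compressing log-concave distributions}\label{sec:net}
We now prove Theorem~\ref{thm:net}. The plan is to write $X$ as a function of a Gaussian vector and to smooth this function for time $t$ with the Ornstein--Uhlenbeck semigroup. This leaves essentially only the Hermite coefficients of degree up to about $1/t$, a device familiar from Gaussian learning~\cite{KOS}. The direct bound on the resulting displacement is of order $\sqrt t$ per coordinate, which is too weak. We show that, for a suitable choice of the function, convex tests see a loss of order $t$ only. The function is built from optimal transport maps.

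\begin{theorem}[\cite{Bre,Caf}; see \cite{CF} for smoothness]\label{thm:caf}
Let $U$ be smooth on $\R^d$ with $I\le\nabla^2U\le LI$. There is a smooth convex $\psi$ such that $\nabla\psi$ pushes $\gamma$ to the distribution with density proportional to $e^{-U}$, and $L^{-1/2}I\le\nabla^2\psi\le I$.
\end{theorem}

The next lemma says that tilting the target can move the map appreciably only in directions that the map does not compress. Its proof applies the doubling of variables of~\cite{IL} to the linearized Monge--Amp\`ere operator studied in~\cite{Kol}.

\begin{lemma}\label{lem:tilt}
Let $X$ be log-concave and let $\mu_\theta$ be the law of $X$ given $X+Z=\theta$. There is a Lipschitz map $T:\R^d\times\R^d\to\R^d$ such that $T(\cdot,\theta)$ pushes $\gamma$ to $\mu_\theta$ for every $\theta$, and almost everywhere the matrices $G=\partial_xT$ and $B=\partial_\theta T$ satisfy
\[
G=G^\top,\qquad0\le G\le I,\qquad BB^\top\le\tfrac43G.
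\]
\end{lemma}
\begin{proof}
Suppose first that $X$ has density $e^{-V}$ with $V$ smooth and $\nabla^2V$ bounded. Then $\mu_\theta$ has density proportional to $e^{-U_\theta}$, where $U_\theta(y)=V(y)+|y|^2/2-\theta\cdot y$. Let $T(\cdot,\theta)$ be the map of Theorem~\ref{thm:caf}. We claim that for all $x,x',\theta,\theta'$,
\begin{equation}\label{eq:mono}
\Phi(x,x'):=\big(T(x,\theta)-T(x',\theta')\big)\cdot(x-x')\ge-\tfrac13|\theta-\theta'|^2.
\end{equation}
Fix $\theta,\theta'$, and mark with a prime the objects evaluated at $(x',\theta')$. For functions of $x$ define
\[
\cL u=\tr(G^{-1}\nabla^2u)-\nabla U_\theta(T)\cdot\nabla u.
\]
The change of variables formula reads $\ln\det G=U_\theta(T)-|x|^2/2+\text{const}$. Differentiating it gives $\cL T=-x$, coordinate by coordinate. Also $\cL x=-\nabla U_\theta(T)$, and so
\begin{equation}\label{eq:xT}
\cL(x\cdot T)=2d-|x|^2-T\cdot\nabla U_\theta(T).
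\end{equation}
Let $S=2(G+G')^{-1}$, and for functions of $(x,x')$ define
\[
\cA=\cL+\cL'+2\sum_{i,j}S_{ij}\,\partial_{x_i}\partial_{x'_j}.
\]
The second-order part of $\cA$ is positive semidefinite. Indeed, by Cauchy--Schwarz, all vectors $a,b$ satisfy
\[
a^\top G^{-1}a+b^\top G'^{-1}b\ge(a-b)^\top(G+G')^{-1}(a-b)\ge-2a^\top Sb.
\]
Hence $\cA u\ge0$ wherever a smooth function $u$ attains its minimum.

Since $\partial_{x_i}\partial_{x'_j}\Phi=-(G+G')_{ij}$, the mixed term of $\cA\Phi$ equals $-4d$. It cancels the two terms $2d$ arising from~\eqref{eq:xT}. Writing $\xi=x-x'$ and $\zeta=T-T'$, and using the convexity of $V$, we obtain
\begin{align*}
\cA\Phi&=-|\xi|^2-\big(\nabla U_\theta(T)-\nabla U_{\theta'}(T')\big)\cdot\zeta\\
&\le-|\xi|^2-|\zeta|^2+|\theta-\theta'||\zeta|
\ \le\ -|\xi||\zeta|+\tfrac13|\theta-\theta'|^2
\ \le\ \Phi+\tfrac13|\theta-\theta'|^2.
\end{align*}
This proves~\eqref{eq:mono} if $\Phi$ attains its minimum. In general we add the penalty $\Psi=(x\cdot T)^2$. By Theorem~\ref{thm:caf}, $x\cdot T$ is positive and of order $|x|^2$ for large $x$, and $G^{-1}$ is bounded. The function $y\cdot\nabla U_\theta(y)$ is bounded below, so by~\eqref{eq:xT}
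\[
\cL\Psi=2(x\cdot T)\,\cL(x\cdot T)+2(T+Gx)^\top G^{-1}(T+Gx)
\]
tends to $-\infty$ as $|x|\to\infty$. Thus $\cA(\Psi+\Psi')\le A$ for some finite $A$. For $\delta>0$ the function $\Phi+\delta(\Psi+\Psi')$ attains its minimum, since $\Phi$ grows at most quadratically. At the minimizer $0\le\Phi+\frac13|\theta-\theta'|^2+\delta A$. Hence $\Phi+\delta(\Psi+\Psi')\ge-\frac13|\theta-\theta'|^2-\delta A$ everywhere, and letting $\delta\to0$ proves~\eqref{eq:mono}.

Next let $\zeta_0=T(x,\theta)-T(x,\theta')$ and $x'=x+\zeta_0/2$. As $T(\cdot,\theta')$ is $1$-Lipschitz, $\Phi(x,x')\le-|\zeta_0|^2/4$. So $|\zeta_0|^2\le\frac43|\theta-\theta'|^2$, and $T$ is jointly Lipschitz with an absolute constant.

For general $X$, apply the above to the convolution of its law with a Gaussian of covariance $I/n$, for which $V$ is smooth and $0\le\nabla^2V\le nI$. As $n\to\infty$ the corresponding conditional laws converge weakly to $\mu_\theta$, because $e^{\theta\cdot y-|y|^2/2}$ is bounded and continuous. The maps are uniformly Lipschitz, and by tightness they are bounded at the origin. A subsequence therefore converges locally uniformly to a Lipschitz map $T$ satisfying~\eqref{eq:mono}. Each $T(\cdot,\theta)$ is the $1$-Lipschitz gradient of a convex function and pushes $\gamma$ to $\mu_\theta$. This gives the claims on $G$.

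Finally, where $T$ is differentiable, \eqref{eq:mono} gives $\xi\cdot(G\xi+Bv)\ge-|v|^2/3$ for all $\xi,v$. Taking $v=-\frac32B^\top\xi$ yields $BB^\top\le\frac43G$.
\end{proof}

We must also generate $\theta$ from a Gaussian vector. For this we use the following consequence of stochastic localization. It is Corollary 3.3 of~\cite{BK} and inequality (44) in its proof, combined with the bound $O(\sqrt{\ln d})$ of~\cite{Kla} on the Kannan--Lov\'asz--Simonovits constant. The time parameter of~\cite{BK} is our $\rho^2$.

\begin{theorem}[\cite{BK}]\label{thm:bk}
Let $\sigma=c/\ln d$ for a small enough $c$, and let $X$ be isotropic, log-concave and compactly supported.
\begin{itemize}\itemsep0pt
\item[(i)] For each $0\le\rho\le\sigma$, $\cov(X\mid\rho X+Z)\le2I$ with probability at least $1-d^{-20}$.
\item[(ii)] There is a random vector $v$, equal to $\E[X\mid\sigma X+Z]$ with probability at least $1-d^{-20}$, such that $\E g(\sigma Z/2)\le\E g(v)\le\E g(2\sigma Z)$ for all convex $g$ of polynomial growth.
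\end{itemize}
\end{theorem}
\noindent
The two vectors in (ii) have second moments at most $d$, so by Cauchy--Schwarz their expected distance is at most $d^{-9}$. Jensen's inequality then gives
\begin{equation}\label{eq:gauss}
\sigma Z/2\preceq_{d^{-9}}X.
\end{equation}

Let $\omega=(x,z)$ be a standard Gaussian vector in $\R^d\times\R^d$, and regard functions of $\omega$ as random variables. The Ornstein--Uhlenbeck semigroup is $P_tH(\omega)=\E_{\omega'}H(e^{-t}\omega+\sqrt{1-e^{-2t}}\,\omega')$, where $\omega'$ is an independent copy of $\omega$. By Jensen's inequality $P_tH\preceq_0H$. The next lemma reverses this relation at the price of a Gaussian term of size $O(t)$. (Another link between contractions and the convex order appears in~\cite{FGP}.)

\begin{lemma}\label{lem:smooth}
Let $X$ be isotropic and log-concave with $|X|\le2d$ almost surely. There is a map $H:\R^{2d}\to\R^d$ such that $H(\omega)$ has the law of $\sigma X$ and, for all $0\le t\le1/4$,
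\[
H\preceq_{d^{-7}}P_tH+4tx.
\]
\end{lemma}
\begin{proof}
We first build a map $F$ pushing $\gamma$ to the law of $\sigma X+Z$. We use the flow of Kim and Milman~\cite{KM}, and bound its derivative through localization in the spirit of~\cite{MS}. Let $v_\rho(u)$ and $A_\rho(u)$ be the mean and covariance of $X$ given $\rho X+Z=u$. Then $v_\rho$ is smooth and bounded, with Jacobian $\rho A_\rho$. Writing $r=2d$, we have $\|A_\rho\|\le\min(r^2,\rho^{-2})$, the second bound being the Brascamp--Lieb inequality.

For every test function $\chi$ we have $\frac{d}{d\rho}\E\chi(\rho X+Z)=\E(\nabla\chi\cdot v_\rho)(\rho X+Z)$. Hence the flow defined by $F_0(z)=z$ and $\partial_\rho F_\rho=v_\rho(F_\rho)$ pushes $\gamma$ to the law of $\rho X+Z$. The map $F=F_\sigma$ is a diffeomorphism, and by Gr\"onwall's inequality
\[
\|DF(z)\|^2\le\exp\Big(2\int_0^\sigma\rho\,\|A_\rho(F_\rho(z))\|\,d\rho\Big)\le\min\big(er^2,\ e^{2\sigma^2+2\beta(z)}\big).
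\]
Here $\beta(z)$ is $r^2$ times the measure of the set of $\rho\in[0,\sigma]$ with $\|A_\rho(F_\rho(z))\|>2$. Theorem~\ref{thm:bk}(i) gives $\E\beta\le r^2d^{-20}$. Since $\sigma^2\le0.1$, we have $\|DF\|^2\le e^{0.4}<3/2$ unless $\beta>0.1$. By Markov's inequality, $b=\frac43(\|DF\|^2-\frac32)_+$ therefore satisfies $\E b=O(r^4d^{-20})=O(d^{-16})$.

Let $T$ be the map of Lemma~\ref{lem:tilt} for $\sigma X$, and set $H(x,z)=T(x,F(z))$. Then $H$ is bounded and Lipschitz, and has the law of $\sigma X$. Almost everywhere its Jacobian $J=(G,\ B\,DF)$ satisfies
\begin{equation}\label{eq:JJ}
JJ^\top\le G^2+\|DF\|^2BB^\top\le3G+bI.
\end{equation}
Let $R_t=P_tH+4tx$, $J_t=e^{-t}P_tJ$ and $G_t=e^{-t}P_tG$. The Jacobian of $P_tH$ is $J_t$, so $\partial_xR_t=G_t+4tI$. By Jensen's inequality and~\eqref{eq:JJ}, $J_tJ_t^\top\le3G_t+(P_tb)I$. For $t\le1/4$ it follows that
\begin{equation}\label{eq:RR}
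DR_t\,DR_t^\top=J_tJ_t^\top+8tG_t+16t^2I\le(4+4t)\,\partial_xR_t+(P_tb)I.
\end{equation}

Now let $g$ be convex and $1$-Lipschitz, and let $\bar g(y)=\E g(y+d^{-8}Z)$. Then $\bar g$ is smooth and convex, $g\le\bar g\le g+d^{-7.5}$, and $\Delta\bar g(y)=d^8\,\E[Z\cdot\nabla g(y+d^{-8}Z)]\le d^{8.5}$. The generator $\cO=\Delta-\omega\cdot\nabla$ of $P_t$ satisfies $\cO x=-x$, so $\partial_tR_t=\cO R_t+(4+4t)x$. For $t>0$, Gaussian integration by parts in both terms and~\eqref{eq:RR} give
\begin{align*}
\frac{d}{dt}\E\bar g(R_t)
&=\E\tr\Big(\nabla^2\bar g(R_t)\big[(4+4t)\,\partial_xR_t-DR_t\,DR_t^\top\big]\Big)\\
&\ge-\E\big[(P_tb)\,\Delta\bar g(R_t)\big]\ \ge\ -O(d^{-7.5}).
\end{align*}
As $R_t\to H$ in $L^2$ when $t\to0$, integrating yields $\E g(H)\le\E g(R_t)+O(d^{-7.5})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Condition an isotropic log-concave $X$ on $|X|\le d$. By the tail bound of Theorem~\ref{thm:lv}, this changes $X$ by $e^{-\Omega(\sqrt d)}$ in $L^2$ under a suitable coupling. So does restoring mean $0$ and covariance $I$, after which $|X|\le2d$. It thus suffices to partition the distributions with $|X|\le2d$, with error $\eta/2$.

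Let $t=\epsilon\sigma^2/8$ and $k=\lceil8t^{-1}\ln d\rceil=O(\epsilon^{-1}\ln^3d)$. For each distribution fix a map $H$ as in Lemma~\ref{lem:smooth}; its $L^2$ norm is at most $\sqrt d$. The operator $P_t$ multiplies Hermite polynomials of degree $j$ by $e^{-tj}$. Hence $P_tH$ is within $e^{-tk}\sqrt d\le d^{-7}$ of its projection on the polynomial maps of degree at most $k$. This projection lies in a ball of radius $\sqrt d$ in a space of dimension $m\le d(2d+1)^k$. Cover that ball by $M\le(3d^8)^m$ balls of radius $d^{-7}$, and classify distributions by the first one containing the projection. Then $\ln M\le\exp(C\epsilon^{-1}\ln^4d)$.

Let $X,X'$ be in the same class, with maps $H,H'$. Then $P_tH$ and $P_tH'$ are within $4d^{-7}$ in $L^2$, so Lemma~\ref{lem:smooth} gives
\[
\sigma X\preceq_{5d^{-7}}P_tH'+4tx=P_tH'+\epsilon\sigma\cdot\frac{\sigma x}{2}.
\]
For convex $1$-Lipschitz $g$,
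\[
\E g(P_tH'+4tx)\le\frac1{1+\epsilon}\,\E g\big((1+\epsilon)P_tH'\big)+\frac\epsilon{1+\epsilon}\,\E g\Big((1+\epsilon)\sigma\cdot\frac{\sigma x}2\Big).
\]
By Jensen's inequality for the first term and~\eqref{eq:gauss} for the second, this is at most $\E g((1+\epsilon)\sigma X')+d^{-9}$. Rescaling gives $X\preceq_a(1+\epsilon)X'$ with $a=6d^{-7}/\sigma\le\eta/2$.
\end{proof}

\section{Bounding the number of samples from below}
We show that the exponents in Theorem~\ref{thm:upper}(a,b) and Corollary~\ref{cor:vol} are optimal up to polylogarithmic factors. Deleting a Poisson family of pieces from a ball, and matching the radial profiles of two such constructions, are ideas of Eldan~\cite{Eldan}. We choose the pieces as in the max-stable processes of~\cite{BrR}, which makes the profiles explicit.

\begin{theorem}\label{thm:lower}
Let $1/d\le\epsilon\le1$. No algorithm drawing at most $N$ samples, with $1\le N\le d^{-1}e^{c/\epsilon}$, can perform any of the following tasks with probability $2/3$ on every input:
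\begin{itemize}\itemsep0pt
\item[(a)] estimate the entropy of a log-concave distribution on $\R^d$ within $\pm\epsilon d$;
\item[(b)] given samples from a log-concave density $f$ on $\R^d$, return a density $q$ with $\KL(f\,\|\,q)\le\epsilon d$;
\item[(c)] provided $\epsilon\ge d^{-1/2}$, estimate the volume of a convex body in $\R^d$ within a factor $e^{\epsilon d}$.
\end{itemize}
In particular, for $\epsilon<d^{-1/2}$ volume estimation requires at least $d^{-1}e^{c\sqrt d}$ samples.
\end{theorem}
\begin{proof}
Let $\ball$ be the unit ball. We first show that a random convex body can imitate a nonuniform density.

\begin{lemma}\label{lem:poisson}
Let $1\le\ell\le d$ and $\Lambda(x)=\exp(\ell|x|^2+w(x))$, where $w:\R^d\to\R$ is convex and $\Lambda\le d/4$ on $\ball$. Let $m=\int_\ball e^{-\Lambda}$, and let $f$ be the log-concave density $e^{-\Lambda}/m$ on $\ball$. Let $\kappa=de^{-\ell/16}$, and let $n\ge1$ satisfy $n^2\kappa\le10^{-4}$. There is a random convex body $K$ such that $n$ uniform samples from $K$ can be coupled with $n$ independent samples from $f$ as follows: with probability at least $0.98$ the two sequences coincide and $m/2\le\vol K\le3m/2$.
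\end{lemma}
\begin{proof}
Take a Poisson process on $\R^d\times\R$ with intensity $\gamma(da)\,e^{-s}ds$. Let $u_a(x)=\sqrt{2\ell}\,a\cdot x+w(x)$. Each point $(a,s)$ defines the \emph{cut} $\{x:u_a(x)+s>0\}$, and $K$ is $\ball$ minus all cuts. This set is closed and convex. Let $W=\vol(K)/m$; if $W=0$, we sample from $\ball$ instead.

The cuts containing $x$ have total intensity $\E e^{u_a(x)}=\Lambda(x)$. So $\Pr[x\in K]=e^{-\Lambda(x)}$ for $x\in\ball$, and $\E W=1$. The cuts containing both $x$ and $x'$ have intensity
\[
\E e^{\min(u_a(x),u_a(x'))}\le\E e^{(u_a(x)+u_a(x'))/2}=\sqrt{\Lambda(x)\Lambda(x')}\,e^{-\ell|x-x'|^2/4},
\]
which is at most $\kappa/4$ if $x,x'\in\ball$ and $|x-x'|\ge1/2$.

Let $P$ be the joint law of the process and of uniform samples $x_1,\dots,x_n$ from $K$. Let $Q$ be the law obtained by first drawing the $x_i$ independently from $f$, and then conditioning the process on $x_1,\dots,x_n\in K$. The conditioning event has probability at least $\prod_ie^{-\Lambda(x_i)}$. Take densities with respect to the product of the Poisson law and Lebesgue measure. Where all the $x_i$ lie in $K$, the density of $Q$ is then at most $m^{-n}$ and that of $P$ is $(\vol K)^{-n}$; elsewhere that of $Q$ vanishes. Hence
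\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}(P,Q)\le\E_Q(1-W^{-n})_+\le n\,\E_Q(W-1)_+.
\end{equation}

The conditioning simply discards the cuts containing some $x_i$. Thus $\E_QW=\E e^{\iota}$, where $x_0$ is one more sample from $f$ and $\iota$ is the intensity of the cuts containing both $x_0$ and some $x_i$ with $i\ge1$. Always $\iota\le d/4$. Moreover $\iota\le n\kappa/4$ unless $x_0$ is within $1/2$ of another sample, which has probability at most $ne^{d/4}2^{-d}$. Therefore
\[
\E_QW-1\le e^{n\kappa/4}-1+ne^{d/2}2^{-d}\le n\kappa.
\]
For $n=1$ the quantity $\E e^\iota$ is also $\E_PW^2$, so $\var_PW\le\kappa$. Discarding cuts only increases $W$, whence
\[
\E_Q(W-1)_+\le\E_P|W-1|+(\E_QW-1)\le\sqrt\kappa+n\kappa.
\]
By~\eqref{eq:tv}, $d_{\mathrm{TV}}(P,Q)\le0.011$. By Chebyshev's inequality, $P[|W-1|>1/2]\le4\kappa$.
\end{proof}
\noindent
Let $D=100\epsilon d$ and $\ell=d/(20D)=1/(2000\epsilon)$, and suppose $1\le N\le e^{\ell/32}/d$. Then $1\le\ell\le d$, $4D\le d/4$, and $(N+1)^2\kappa\le4/d$. Writing $y=1-2\ell(1-|x|^2)$, define
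\[
\Lambda_1=De^y,\qquad
\Lambda_2=\begin{cases}D(e^y+1)&\text{if }y\ge0,\\ 2De^{y/2}&\text{if }y<0.\end{cases}
\]
For $i=1,2$, the function $\ln\Lambda_i-y/2$ is convex and nondecreasing in $y$, so $\ln\Lambda_i-\ell|x|^2$ is convex in $x$. Also $\Lambda_i\le4D$ on $\ball$. Lemma~\ref{lem:poisson} thus applies with $n=N+1$, giving $m_i$, $f_i$ and $K_i$. The set $\{y<0\}$ has volume at most $e^{-d/(4\ell)}\vol\ball=e^{-5D}\vol\ball$. Since $m_i\ge e^{-4D}\vol\ball$, its probability under $f_i$ is at most $e^{-D}$. In each case below we run the algorithm on coupled samples, with the same internal randomness.

(a) The entropy of $f_1$ is $\ln m_1+\E_{f_1}\Lambda_1\ge\ln m_1+D(1-e^{-D})$. When the coupling succeeds, the uniform distribution on $K_1$ has entropy at most $\ln m_1+1/2$, and the two runs return the same number. They cannot then both be correct. But two runs that are each correct with probability $2/3$ are both correct with probability at least $1/3$, and the coupling fails with probability at most $0.02$.

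(b) Compute $q$ from the first $N$ samples and let $x$ be the last one. Under $f_1$, Markov's inequality gives $q(x)\le e^3f_1(x)$ with probability at least $1-e^{-3}$. So $-\ln q(x)\ge\ln m_1+D-3$ with probability at least $0.9$. Under $K_1$, the variable $-\ln(q(x)\vol K_1)$ has conditional mean equal to the divergence, and its negative part has conditional mean at most $1$. If the algorithm succeeds, this variable is therefore at most $40\epsilon d$ with probability at least $0.95$. Hence $-\ln q(x)\le\ln m_1+1/2+40\epsilon d$ with probability at least $0.6$. The two events are disjoint, contradicting the coupling.

(c) On $\{y\ge0\}$ we have $\Lambda_2=\Lambda_1+D$. So $f_1$ and $f_2$ agree after conditioning on this set, and $m_1/m_2\ge e^D(1-e^{-D})$. Since $\epsilon\ge d^{-1/2}$ we have $D\ge\ell$, and $N$ samples from $f_1$ and from $f_2$ are at total variation distance at most $2Ne^{-D}\le2/d$. Composing the couplings, with probability at least $0.95$ the samples from $K_1$ and $K_2$ coincide while $\vol K_1/\vol K_2\ge e^D/6>e^{2\epsilon d}$. The argument of (a) completes the proof.
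\end{proof}

\end{document}
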